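\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\textsf N}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cv}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}

\title{Bond Variables and Approximating the Global Bethe Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe free energy of a Markov random field (MRF) is in general not convex. Weller and Jebara showed that for associative binary pairwise models of maximum degree $O(\log n)$, its global minimum nevertheless admits a polynomial time approximation scheme, and they later removed the degree restriction. Both proofs compute the second derivatives of the free energy and bound the location of its minima. We give a short proof that does neither. With one auxiliary bit on each edge, every nonlinear term becomes $\pm x\log x$, evaluated at a variable, its complement, or a difference of two variables. Submodularity then follows from convexity, and the discretization error from a variance estimate. For $n$ variables, $m$ edges and largest edge weight $W$, accuracy $\epsilon$ takes $O(n^3\min\{(me^W/\epsilon)^{3/2},(m/\epsilon)^3\})$ operations, which implies both earlier bounds.
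\end{abstract}

\section{Introduction}

Computing the marginals or the partition function of a Markov random field is intractable in general, and a standard substitute is to minimize the Bethe free energy $F$. The stationary points of $F$ correspond to the fixed points of loopy belief propagation \cite{YFW05}, but that algorithm may fail to converge, or may settle far above the global minimum.

More can be said for binary pairwise models that are \emph{associative}, meaning that every edge favors agreement. Here the Bethe optimum gives a lower bound on the partition function \cite{Ruo12}, and Weller and Jebara \cite{WJ13} proved that it can be found to within any additive $\epsilon$ in polynomial time, for bounded parameters and maximum degree $O(\log n)$. Their algorithm confines each singleton pseudo-marginal to a finite mesh and finds the best mesh point by a graph cut. Two facts make this work: the edge terms of $F$ are submodular, and some mesh point is nearly optimal. Proving them is delicate because the edge terms are defined by an inner minimization, and their derivatives are unbounded near the boundary.

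\subsection{Contribution}

We obtain both facts from one identity, Lemma \ref{lem:bond}. It replaces the interaction between the pseudo-marginals $q_i$ and $q_j$ by a new variable $t$, which meets them only through $h(q_i-t)$ and $h(q_j-t)$, where $h(x)=x\log x$.

Submodularity is then the convexity of $h$. To find a good mesh point, we round all the variables at random, keeping their means and their order. Linear and concave terms cannot increase on average, and a term $h(R)$ increases by at most $\Var R/\E R$. This holds at every point of the cube, including its boundary, so we need no information about where the optimum lies.

The outcome, Theorem \ref{thm:main}, is the approximation scheme of \cite{WJ13}, within the running time stated there. It needs no degree restriction, and its operation count is bounded independently of the parameters. The only outside results we use are a max-flow algorithm and the quadratic formula of \cite{WT01} for evaluating $F$. A side remark of \cite{WJ13}, that the output can also be made nearly stationary, is proved separately in Section \ref{sec:stat}.

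\subsection{Related work}

Welling and Teh \cite{WT01} reduced $F$ to a function of the singleton pseudo-marginals. Kor\v{c}, Kolmogorov and Lampert \cite{KKL12} proposed discretizing it and linked it to submodularity. Building on their calculation, \cite{WJ13} finds the Hessian by Lagrangian duality and implicit differentiation, and deduces submodularity from it. It then confines the stationary points to a box and bounds the largest eigenvalue of the Hessian on that box. We keep this plan of a mesh followed by a cut, and replace the analysis.

The simplest previous proof that we know is the first derivative method of \cite{WJ14}, which takes time $O((nmW/\epsilon)^3)$ on any graph. It avoids the eigenvalue bound. It still needs a formula for the gradient, two-sided estimates on that formula, and the box, and it imports submodularity from the Hessian calculation. It also gives up the $\epsilon^{-3/2}$ rate of \cite{WJ13}. Our argument uses none of these ingredients and keeps the rate. Koehler \cite{Koe19} showed that belief propagation itself reaches the global optimum when the external fields share a sign, an assumption that is not made here.

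Several of our tools are borrowed. The auxiliary bit is a one-sided form of the Fortuin--Kasteleyn bond, coupled to the spins as in \cite{ES88}. Ruozzi \cite{Ruo13} used the random cluster representation for a different Bethe question, lower bounds on the partition function. That partial minimization preserves submodularity is due to Topkis \cite{Top78}, and the cut construction is from \cite{Ish03,SF06}; we include the short proofs. Rounding with a shared threshold is standard in submodular minimization \cite{BTV99,Bach19}, and our mesh comes from the classical arcsine transformation of a proportion. We have not found Lemma \ref{lem:bond}, or a mesh independent of the parameters, in earlier work on this problem.

\section{Preliminaries \& Notation}

Let $(\cv,\ce)$ be a connected graph with $n\geq2$ vertices and $m$ edges. Vertex $i$ has neighbors $\N(i)$ and degree $z_i\geq1$. The model gives $x\in\{0,1\}^n$ probability proportional to
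\[
\exp\Big(\sum_{i\in\cv}\theta_ix_i+\sum_{(i,j)\in\ce}W_{ij}x_ix_j\Big).
\]
The $\theta_i$ are arbitrary reals. Throughout, the model is associative: all $W_{ij}>0$. Put $\alpha_{ij}=e^{W_{ij}}-1$ and $W=\max W_{ij}$.

Let $h(x)=x\log x$ with $h(0)=0$, and let $S$ denote Shannon entropy. A \emph{bit} is a $\{0,1\}$-valued random variable. After minimizing out the pairwise pseudo-marginals, the Bethe free energy of $q\in[0,1]^n$ is
\begin{equation}\label{eq:F}
F(q)=\sum_{i\in\cv}f_i(q_i)+\sum_{(i,j)\in\ce}f_{ij}(q_i,q_j),
\end{equation}
where
\begin{align}
f_i(u)&=-\theta_iu-(z_i-1)\big(h(u)+h(1-u)\big),\notag\\
f_{ij}(u,v)&=\min\big\{-W_{ij}\,\E[XY]-S(X,Y):\ X,Y\text{ bits},\ \E X=u,\ \E Y=v\big\}.\label{eq:f}
\end{align}
Note that each $f_i$ is concave.

At the minimum in \eqref{eq:f}, $\xi=\E[XY]$ is the smaller root of $\xi-uv=\alpha_{ij}(u-\xi)(v-\xi)$ \cite{WT01}. Thus $f_{ij}$ has a closed form, which is continuous on $[0,1]^2$ and smooth in the interior. Running times count operations on real numbers, with elementary functions at unit cost, as is implicit in \cite{WJ13}. In particular, one value of $f_{ij}$ costs $O(1)$.

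\subsection{Submodularity \& graph cuts}

A function $f$ on $[0,1]^2$ is \emph{submodular} if
\[
f(u,v)+f(u',v')\leq f(u,v')+f(u',v)\qquad\text{whenever }u\leq u',\ v\leq v'.
\]

\begin{lemma}[\cite{Ish03,SF06}]\label{lem:cut}
Let $D=\{a_0<\dots<a_K\}\subseteq[0,1]$. If every $f_{ij}$ is submodular, then $F$ can be minimized over $D^n$ in $O((nK)^3)$ operations.
\end{lemma}
\begin{proof}
Encode $q_i$ by the indicators $y_{ik}$ of $q_i\geq a_k$, so that $y_{i1}\geq\dots\geq y_{iK}$. By telescoping,
\[
F(q)=\text{const}+\sum_{i,k}\lambda_{ik}y_{ik}+\sum_{(i,j)\in\ce}\sum_{k,l}c_{ik,jl}\,y_{ik}(1-y_{jl})
\]
for suitable reals $\lambda_{ik}$, where
\[
c_{ik,jl}=f_{ij}(a_{k-1},a_l)+f_{ij}(a_k,a_{l-1})-f_{ij}(a_{k-1},a_{l-1})-f_{ij}(a_k,a_l)\geq0 .
\]
The coefficients take $O(mK^2)$ operations to compute. Make a node $ik$ for each indicator, and read $y_{ik}=1$ as lying on the source side. Add arcs $ik\to jl$ of capacity $c_{ik,jl}$, and arcs $i(k+1)\to ik$ of infinite capacity. Add an arc of capacity $|\lambda_{ik}|$ from $ik$ to the sink if $\lambda_{ik}>0$, and from the source to $ik$ otherwise. The finite cuts correspond to the points of $D^n$, and their values equal $F$ up to a constant. A minimum cut in a network with $N=nK+2$ nodes takes $O(N^3)$ operations \cite{GT88}.
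\end{proof}

\section{Bond variables \& submodularity}

Fix an edge and write $f=f_{ij}$, $w=W_{ij}$ and $\alpha=\alpha_{ij}>0$. For $x,y\in\{0,1\}$ we have $e^{wxy}=1+\alpha xy$. We introduce a bit $T$, the \emph{bond}, to record which of the two summands is chosen. Its mean $t$ is the new variable.

\subsection{An identity for each edge}

For $0\leq t\leq\min(u,v)$, define
\begin{equation}\label{eq:phi}
\phi(u,v,t)=h(u-t)+h(v-t)+h(1-u)+h(1-v)+h(t)-h(1-t)-t\log\alpha .
\end{equation}

\begin{lemma}[Bond identity]\label{lem:bond}
For all $u,v\in[0,1]$, we have $f(u,v)=\min_t\phi(u,v,t)$. Some minimizer $t$ satisfies
\begin{equation}\label{eq:gap}
u-t\geq e^{-w}u,\qquad v-t\geq e^{-w}v .
\end{equation}
\end{lemma}
\begin{proof}
Take bits $X,Y$ with means $u,v$, let $\xi=\E[XY]$, and adjoin a bit $T\leq XY$. The only choice is the probability $s$ that $T=1$ given $X=Y=1$. By concavity of the logarithm,
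\[
\E[T]\log\alpha+S(T\mid X,Y)=\xi\Big(s\log\frac{\alpha}{s}+(1-s)\log\frac1{1-s}\Big)\leq\xi\log(1+\alpha)=w\xi ,
\]
with equality at $s=\alpha/(1+\alpha)=1-e^{-w}$. Adding $S(X,Y)$ to both sides and comparing with \eqref{eq:f} gives
\begin{equation}\label{eq:triple}
f(u,v)=\min\big\{-\E[T]\log\alpha-S(X,Y,T):\ \E X=u,\ \E Y=v,\ T\leq X,\ T\leq Y\big\}.
\end{equation}
Moreover, some minimizer has $\E T=(1-e^{-w})\xi$. This value satisfies \eqref{eq:gap}, since $\xi\leq\min(u,v)$.

Now fix $t=\E T\in[0,\min(u,v)]$ in \eqref{eq:triple}. This determines the law of $(X,T)$, whose masses are $t,\,u-t,\,1-u$, and likewise the law of $(Y,T)$. We have
\[
S(X,Y,T)\leq S(X,T)+S(Y,T)-S(T),
\]
and equality is attained by taking $X$ and $Y$ independent given $T$. So the least value of the objective in \eqref{eq:triple} for this $t$ is $\phi(u,v,t)$.
\end{proof}

\subsection{Submodularity}

\begin{lemma}\label{lem:sub}
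The function $f$ is submodular.
\end{lemma}
\begin{proof}
Let $u\leq u'$ and $v\leq v'$. Let $s$ minimize $\phi(u,v',\cdot)$ and let $t$ minimize $\phi(u',v,\cdot)$. Since $\phi$ is symmetric in its first two arguments, we may assume $s\leq t$. Then $s\leq t\leq v\leq v'$, so $s$ is feasible for $(u,v)$ and $t$ is feasible for $(u',v')$. Therefore
\begin{align*}
f(u,v)+f(u',v')-f(u,v')-f(u',v)
&\leq\phi(u,v,s)+\phi(u',v',t)-\phi(u,v',s)-\phi(u',v,t)\\
&=\big[h(v'-t)-h(v-t)\big]-\big[h(v'-s)-h(v-s)\big].
\end{align*}
This is at most $0$, because $h$ is convex and $t\geq s$.
\end{proof}

\section{Rounding \& the discretization error}

\subsection{The mesh}

For an integer $K\geq1$, let $\delta=\pi/(2K)$ and
\[
D=\{\sin^2(k\delta):k=0,\dots,K\}.
\]
Draw a single threshold $\tau$ uniformly from $(0,1)$. For $x$ lying between consecutive mesh points $a<b$, set $\hat x=b$ if $x>a+\tau(b-a)$, and $\hat x=a$ otherwise. The map $x\mapsto\hat x$ is nondecreasing on $[0,1]$, and $\E\hat x=x$.

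\begin{lemma}\label{lem:mesh}
For all $x\in[0,1]$, we have $|\hat x-x|\leq\delta$ and $\Var\hat x\leq\delta^2\min(x,1-x)$.
\end{lemma}
\begin{proof}
Both $\sin^2$ and $\sin$ are $1$-Lipschitz, so $b-a\leq\delta$ and $\sqrt b-\sqrt a\leq\delta$. Hence $|\hat x-x|\leq\delta$ and
\[
\Var\hat x=(x-a)(b-x)=x(\sqrt b-\sqrt a)^2-(x-\sqrt{ab})^2\leq\delta^2x .
\]
The mesh is symmetric under $x\mapsto1-x$, which gives the remaining bound.
\end{proof}

\subsection{The cost of rounding}

For a random variable $R\geq0$ and a constant $c\geq 0$,
\begin{equation}\label{eq:var}
\Var R\leq c\,\E R\quad\Longrightarrow\quad\E h(R)\leq h(\E R)+c .
\end{equation}
This is trivial if $r=\E R$ is zero. Otherwise $\E h(R)-h(r)=\E[R\log(R/r)]\leq\E[R(R/r-1)]=(\Var R)/r$, which is the usual bound of relative entropy by $\chi^2$.

\begin{lemma}\label{lem:round}
For every $q\in[0,1]^n$, the point $\hat q=(\hat q_1,\dots,\hat q_n)\in D^n$ satisfies
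\[
\E F(\hat q)\leq F(q)+11m\min(\delta,\,e^W\delta^2).
\]
\end{lemma}
\begin{proof}
The terms $f_i$ are concave, so by Jensen's inequality they do not increase on average. Consider an edge, put $u=q_i$ and $v=q_j$, and take $t$ from Lemma \ref{lem:bond}. Rounding preserves order, so $\hat t\leq\min(\hat u,\hat v)$, and hence
\[
f(\hat u,\hat v)-f(u,v)\leq\phi(\hat u,\hat v,\hat t)-\phi(u,v,t).
\]
We bound the expected increase of each term of \eqref{eq:phi}.
\begin{itemize}
\item The part $-h(1-t)-t\log\alpha$ is concave, so it does not increase.
\item Each of $h(1-u)$, $h(1-v)$ and $h(t)$ increases by at most $\delta^2$, by \eqref{eq:var} and Lemma \ref{lem:mesh}.
\item For $h(u-t)$, let $R=\hat u-\hat t\geq0$. Lemma \ref{lem:mesh} and \eqref{eq:gap} give
\begin{align}
\Var R&=\E[R(R-\E R)]\leq2\delta\,\E R,\label{eq:first}\\
\Var R&\leq2\Var\hat u+2\Var\hat t\leq4\delta^2u\leq4e^W\delta^2\,\E R.\notag
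\end{align}
By \eqref{eq:var}, the increase is at most $\min(2\delta,4e^W\delta^2)$. The same holds for $h(v-t)$.
\end{itemize}
The total for the edge is at most $3\delta^2+\min(4\delta,8e^W\delta^2)\leq11\min(\delta,e^W\delta^2)$, using $\delta<2$.
\end{proof}

If only polynomial time is wanted, even less is needed. On an evenly spaced mesh of step $\delta$, the one-line estimate \eqref{eq:first} applies to all five convex terms and gives error at most $10m\delta$. The sine mesh and \eqref{eq:gap} serve only to obtain the $\delta^2$ bound.

\section{Approximating the Global Optimum}

\begin{theorem}\label{thm:main}
Given an associative binary pairwise MRF and $0<\epsilon\leq1$, a point $q$ with $F(q)\leq\min F+\epsilon$ can be found deterministically in
\[
O\Big(n^3\min\big\{(me^W/\epsilon)^{3/2},\ (m/\epsilon)^3\big\}\Big)
\]
operations.
\end{theorem}
\begin{proof}
Take
\[
K=\Big\lceil\frac\pi2\min\Big\{\sqrt{11me^W/\epsilon},\ 11m/\epsilon\Big\}\Big\rceil ,
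\]
so that $11m\min(\delta,e^W\delta^2)\leq\epsilon$. By Lemma \ref{lem:round}, applied at a global minimizer, some point of $D^n$ has free energy at most $\min F+\epsilon$. By Lemmas \ref{lem:sub} and \ref{lem:cut}, the best point of $D^n$ is found in $O((nK)^3)$ operations.
\end{proof}

\subsection{Comparison of complexity bounds}

The running time in \cite[\S5.2]{WJ13} is $O(n^6\Sigma^{3/4}\Omega^{3/2}\epsilon^{-3/2})$. There $\Sigma=(n+2m)/n^2\leq1$, and $\Omega$ is by definition at least
\[
\max_{i\in\cv}\ \frac1{\eta_i(1-\eta_i)}\Big(1-z_i+\sum_{j\in\N(i)}\frac{(\alpha_{ij}+1)^2}{2\alpha_{ij}+1}\Big)
\]
for certain $\eta_i\in(0,1)$. Each summand is at least $\max(1,e^{W_{ij}}/2)$, and the prefactor is at least $4$. Taking $i$ to be an endpoint of a heaviest edge shows that $\Omega\geq2e^W$. Also $m\leq n^2\Sigma\leq n^2\Sigma^{1/2}$. Hence
\[
n^3(me^W/\epsilon)^{3/2}\leq n^6\Sigma^{3/4}\Omega^{3/2}\epsilon^{-3/2},
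\]
so Theorem \ref{thm:main} implies that bound on every instance.

The theorem also gives the $O((nmW/\epsilon)^3)$ bound of \cite{WJ14} when $W\geq1$, with the factor $W^3$ removed. This is the sense in which we recover that result; we make no comparison with it as $W\to0$.

\subsection{Approximate stationarity}\label{sec:stat}

A footnote in \cite{WJ13} observes that the method can also deliver a point with small gradient, the goal studied by Shin \cite{Shin12}. This too follows from Lemma \ref{lem:bond}, although Theorem \ref{thm:main} does not depend on it. The interval used below is that of \cite{WJ13}, and the gradient estimate that we rederive is in \cite{WJ14}.

Let $\sigma(x)=1/(1+e^{-x})$, $W_i=\sum_{j\in\N(i)}W_{ij}$ and $\Delta=\max_iz_i$. Put
\[
\rho=e^{-W}\min_{i}\min\{\sigma(\theta_i),\,1-\sigma(\theta_i+W_i)\},\qquad L=2(\Delta+1)/\rho .
\]

\begin{corollary}
Let $0<\gamma\leq1$ and $\epsilon\leq\gamma^2/(2L)$. Move each coordinate $q_i$ of the output of Theorem \ref{thm:main} to the nearest point of $[\sigma(\theta_i),\sigma(\theta_i+W_i)]$. The resulting point has $F\leq\min F+\epsilon$ and $\|\nabla F\|_\infty\leq\gamma$.
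\end{corollary}
\begin{proof}
Fix an interior point $q$ and a vertex $i$. Let $t_j$ be the minimizer from Lemma \ref{lem:bond} for the edge $(i,j)$. If we replace $q_i$ by a nearby $x$ and hold the $t_j$ fixed, then $F$ is bounded above by
\[
g(x)=\text{const}-\theta_ix+h(1-x)-(z_i-1)h(x)+\sum_{j\in\N(i)}h(x-t_j),
\]
with equality at $x=q_i$. Therefore
\[
\frac{\partial F}{\partial q_i}=g'(q_i)=\log\frac{q_i}{1-q_i}-\theta_i+\sum_{j\in\N(i)}\log\frac{q_i-t_j}{q_i}.
\]
By \eqref{eq:gap}, the sum lies in $[-W_i,0]$. So the derivative is negative to the left of the stated interval and positive to its right. Moving the coordinates into their intervals, one at a time, thus cannot increase $F$. By continuity, this also holds for a starting point on the boundary.

Now let $q$ be the moved point. Then $1-q_i$ and all $q_i-t_j$ are at least $\rho$, so $g''(x)\leq L$ for $|x-q_i|\leq\rho/2$. Take $x$ at distance $\gamma/L\leq\rho/2$ from $q_i$, in the downhill direction. Since $g(x)\geq\min F$,
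\[
-\epsilon\leq g(x)-g(q_i)\leq-\frac{\gamma}{L}\,|g'(q_i)|+\frac{\gamma^2}{2L},
\]
which gives $|g'(q_i)|\leq\gamma$.
\end{proof}

In the setting of \cite{WJ13}, $W$ and all $|\theta_i+W_i/2|$ are bounded and $\Delta=O(\log n)$. Then $L$ is polynomial in $n$, and the running time remains polynomial.

\section{Conclusion \& Extensions}

One bond variable per edge reduces the approximation of the global Bethe optimum to two properties of $x\log x$: its convexity, and the variance bound \eqref{eq:var}. Associativity is used once, to make the bond weight $\alpha_{ij}$ positive.

Weller and Jebara \cite{WJ13} asked whether their weakly polynomial bound could be improved. The count $O((nm/\epsilon)^3)$ does not depend on $\theta$ or $W$ at all, although the precision needed for the arithmetic still does.

The proof of Theorem \ref{thm:main} uses nothing about the singleton terms beyond their concavity and continuity. It therefore applies unchanged when the $f_i$ are any continuous concave functions that can be evaluated at unit cost.

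\begin{thebibliography}{99}

\bibitem{Bach19} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175, 2019. arXiv:1511.00394.

\bibitem{BTV99} D.~Bertsimas, C.-P.~Teo and R.~Vohra. On dependent randomized rounding algorithms. \emph{Operations Research Letters}, 24, 1999.

\bibitem{ES88} R.~G.~Edwards and A.~D.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Physical Review D}, 38, 1988.

\bibitem{GT88} A.~V.~Goldberg and R.~E.~Tarjan. A new approach to the maximum-flow problem. \emph{Journal of the ACM}, 35, 1988.

\bibitem{Ish03} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25, 2003.

\bibitem{Koe19} F.~Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. In \emph{NeurIPS}, 2019. arXiv:1905.09992.

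\bibitem{KKL12} F.~Kor\v{c}, V.~Kolmogorov and C.~H.~Lampert. Approximating marginals using discrete energy minimization. Technical Report IST-2012-0003, IST Austria, 2012.

\bibitem{Ruo12} N.~Ruozzi. The Bethe partition function of log-supermodular graphical models. In \emph{NIPS}, 2012. arXiv:1202.6035.

\bibitem{Ruo13} N.~Ruozzi. Beyond log-supermodularity: lower bounds and the Bethe partition function. In \emph{UAI}, 2013.

\bibitem{SF06} D.~Schlesinger and B.~Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, Dresden University of Technology, 2006.

\bibitem{Shin12} J.~Shin. The complexity of approximating a Bethe equilibrium. arXiv:1109.1724.

\bibitem{Top78} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.

\bibitem{WJ13} A.~Weller and T.~Jebara. Bethe bounds and approximating the global optimum. In \emph{AISTATS}, 2013. Section numbers refer to arXiv:1301.0015.

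\bibitem{WJ14} A.~Weller and T.~Jebara. Approximating the Bethe partition function. In \emph{UAI}, 2014. arXiv:1401.0044.

\bibitem{WT01} M.~Welling and Y.~W.~Teh. Belief optimization for binary networks: a stable alternative to loopy belief propagation. In \emph{UAI}, 2001.

\bibitem{YFW05} J.~S.~Yedidia, W.~T.~Freeman and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\end{thebibliography}

\end{document}
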